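# A Random Projection Splits $k$ Gaussian Clouds at Separation of Order $\sqrt k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random 1-dimensional projection keeps all $k$ components of a $c$-separable Gaussian mixture $\gamma$-separated when $c$ is of order $\gamma k^2$. For clustering, it is enough that the projection leaves one gap, since the two sides can then be treated recursively. We determine how likely such a gap is. Up to absolute constants, the worst-case probability that there is no gap is $\min\{1,\ \gamma/c+k\gamma^2/c^2\}$, in every dimension $p\ge4$ and with no restriction on the covariances. The critical separation is therefore of order $\gamma\sqrt k$. Above it, $2(k-1)$ projections suffice on average to separate all components recursively. Below it, exponentially many projections in $k\gamma^2/(c\ln k)^2$ may be needed to find even one gap. The upper bound does not use the Gaussianity of the data.

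## I. Introduction

Take a mixture of $k$ Gaussians $\mathcal N(\mathbf m_i,\Sigma_i)$ in $\mathbb R^p$, and put $\sigma_i^2=\lambda_{\max}(\Sigma_i)>0$. The mixture is *$c$-separable*, a notion that goes back to Dasgupta [4], if
$$\|\mathbf m_i-\mathbf m_j\|\ge c\sqrt p\,(\sigma_i+\sigma_j)\qquad(i\ne j).$$
Kushnir, Jalali and Saniee [8] cluster two such components by drawing vectors $\mathbf A\sim\mathcal N(0,I_p)$ until the projected components are $\gamma$-separated. For $k$ components they require one projection to separate every pair, and their union bound needs $c\gtrsim\gamma k^2$. This order cannot be improved for that criterion. For a regular simplex of means, the projected means are i.i.d. Gaussians up to a common shift, and their smallest spacing is of order $k^{-2}$.

A two-cluster method can, however, be applied recursively. This raises a different question: *how likely is a random projection to leave a gap somewhere between the components?*

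We have not found this question in the literature. The closest argument is the pigeonhole principle that a connected union of intervals is no longer than the sum of their lengths. It underlies the Goodman–Goodman theorem on non-separable discs [7] and the largest-gap rule of Brubaker and Vempala [3]. Applied to the two farthest means, it bounds the probability of no gap by $O(k\gamma/c)$. Table I compares these bounds with ours.

| Method | Required of the projection | Failure probability | Sufficient $c$ |
|---|---|---|---|
| Union bound [8] | all pairs separated | $O(k^2\gamma/c)$ | $\gamma k^2$ |
| Pigeonhole, as in [3], [7] | one gap | $O(k\gamma/c)$ | $\gamma k$ |
| This paper | one gap | $O(\gamma/c+k\gamma^2/c^2)$, sharp | $\gamma\sqrt k$, sharp |

*Table I. Guarantees for one random projection, up to constants.*

Recent anti-concentration inequalities control the difference of two Gaussian maxima [2] and the gaps between top order statistics [11]. The top gap alone cannot answer our question, since for a regular $k$-gon with unit sides it is of order $1/k$. Other work finds a projection dimension that keeps all classes pairwise disjoint [1], or cuts random projections without looking for gaps [5]. Methods that choose directions from the data can cluster at much smaller separation [9]. Our subject is what a direction drawn without looking at the data reveals.

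The square root has a heuristic explanation when all variances are equal. Suppose the means are at least $1$ apart and their projections have range $R$. The top gap is then typically at least of order $1/R$, and some gap is at least $R/k$. These balance at $R=\sqrt k$. With unequal variances there is no common scale, and a component can help to close gaps at many scales. Most of our proof is devoted to showing that this costs only a constant factor.

Section II fixes notation and Section III states the main results. Section IV treats arbitrary distributions and Section V the recursive algorithm. The longer proofs are in the Appendix.

## II. Background

A vector $\mathbf a$ *$\gamma$-splits* the mixture if the union of the closed intervals
$$\langle\mathbf a,\mathbf m_i\rangle\pm\gamma\sqrt{\mathbf a^T\Sigma_i\mathbf a},\qquad i=1,\dots,k,$$
is disconnected. For $k=2$ this is the $\gamma$-separability of [8]. A threshold in the gap misplaces at most a fraction $Q(\gamma)$ of each component, where $Q$ is the standard normal tail.

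A *packing* is a family of $k\ge2$ balls $B(x_i,\rho_i)$ with $\rho_i>0$ and $\|x_i-x_j\|\ge\rho_i+\rho_j$ for $i\neq j$. For $g\sim\mathcal N(0,I_p)$, put $X_i=\langle g,x_i\rangle$ and
$$\mathcal C_t=\Big\{\textstyle\bigcup_i[X_i-t\rho_i,\ X_i+t\rho_i]\text{ is connected}\Big\}.$$
The letter $C$ denotes positive absolute constants that may change from line to line. We do not optimize them.

## III. Main Results

### A. Mixtures of $k$ arbitrary Gaussians

**Theorem 1.** *For every packing of $k$ balls, in any dimension, and every $t>0$,*
$$\mathrm P(\mathcal C_t)\le C(t+kt^2).$$

Taking $\rho_i=1/2$ gives a statement about any centered Gaussian vector with $\operatorname{var}(X_i-X_j)\ge1$ for $i\ne j$. The largest spacing of its order statistics is at most $t$ with probability at most $C(t+kt^2)$.

**Corollary 1.** *For every $c$-separable mixture of $k$ Gaussians,*
$$\mathrm P(\mathbf A\text{ does not }\gamma\text{-split})\le C\Big(\frac\gamma c+\frac{k\gamma^2}{c^2}\Big).$$

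*Proof.* The balls $B(\mathbf m_i,c\sqrt p\,\sigma_i)$ form a packing. Failure to split depends only on the direction of $\mathbf A$. It is therefore independent of the event $\|\mathbf A\|^2\le2p$, which has probability at least $1/2$. Since $\mathbf A^T\Sigma_i\mathbf A\le\sigma_i^2\|\mathbf A\|^2$, the two events together imply $\mathcal C_{\sqrt2\gamma/c}$. ∎

### B. Lower bounds for spherical Gaussians

Corollary 1 has the right order over the whole range of parameters.

**Theorem 2.** *Let $p\ge4$, $k\ge2$ and $0<\gamma\le c$. There is a $c$-separable mixture of $k$ spherical Gaussians in $\mathbb R^p$ with*
$$\mathrm P(\mathbf A\text{ does not }\gamma\text{-split})\ge\frac1C\min\Big\{1,\ \frac\gamma c+\frac{k\gamma^2}{c^2}\Big\}.$$
*For each $\varepsilon>0$ there is $C_\varepsilon$ such that this probability can be made at least $1-\varepsilon$ whenever $k\gamma^2/c^2\ge C_\varepsilon$.*

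The first assertion extends to $\gamma>c$ by monotonicity. The mixture in Theorem 2 has variances of many sizes. At the price of a logarithm, identical variances give a stronger obstruction.

**Theorem 3.** *Let $p\ge3$, $k\ge2$ and $c>0$. There is a $c$-separable mixture of $k$ Gaussians in $\mathbb R^p$ with a common spherical covariance such that, for all $\gamma>0$, the expected number $d(\gamma)$ of projections needed to find a $\gamma$-split satisfies*
$$d(\gamma)\ge\frac16\exp\Big(\frac{k\gamma^2}{Cc^2\ln^2k}\Big).$$

We do not know whether the logarithm in Theorem 3 is necessary.

## IV. Generalization to Arbitrary Distributions

Corollary 1 uses only means and covariances, so it holds for any components with finite second moments. There is also a version for finite data with no probabilistic model.

**Corollary 2.** *Let $n$ points form $k$ nonempty clusters, with cluster $i$ contained in $B(\mathbf m_i,R_i)$, where $R_i>0$ and $\|\mathbf m_i-\mathbf m_j\|\ge c(R_i+R_j)$. Let $b=\sqrt{2\ln(2n/\delta)}$ with $0<\delta<1$. With probability at least $1-\delta-C(b/c+kb^2/c^2)$, some threshold divides the projected data into two nonempty unions of whole clusters.*

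*Proof.* With probability at least $1-\delta$, every point of every cluster $i$ projects within $bR_i$ of $\langle\mathbf A,\mathbf m_i\rangle$. Apply Theorem 1 with $\rho_i=cR_i$ and $t=b/c$. ∎

## V. Algorithm

The following procedure takes the projected means and variances as known. We count projections and do not analyze the estimation of these parameters.

> **Algorithm 1: Split$(S,\gamma)$**, for a set $S$ of components.
> 1. If $|S|=1$, return a leaf.
> 2. Draw independent vectors $\mathbf A$ until one $\gamma$-splits $S$.
> 3. Place a threshold in a gap, and recurse on the components on each side.

**Corollary 3.** *If $c\ge C\gamma\sqrt k$, Algorithm 1 uses at most $2(k-1)$ projections in expectation. Its tree misclassifies at most a fraction $(k-1)Q(\gamma)$ of each component. In particular, $c\ge C\sqrt{k\ln(k/\varepsilon)}$ suffices for error $\varepsilon$.*

*Proof.* Every sub-mixture is $c$-separable, so by Corollary 1 each draw succeeds with probability at least $1/2$. There are $k-1$ internal nodes, and each misplaces at most a fraction $Q(\gamma)$ of a component assigned to it. For the last claim take $\gamma=\sqrt{2\ln(k/\varepsilon)}$. ∎

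## Appendix: Proofs

### A. Proof of Theorem 1

Call $\rho(S)=\sum_{i\in S}\rho_i$ the *mass* of $S$, and call integer powers of $2$ *dyadic*. Let $K\ge2$ be an absolute constant, fixed in Lemma 2. Put $\theta=Kt$ and $M=\max_iX_i$.

We first show that connectedness forces a long, thin cap of the packing to carry more mass than a line of balls could. We then bound the measure of the directions that have such a cap.

#### 1) Choosing the cap

**Lemma 1.** *There is an event $\mathcal G\subset\mathcal C_t$ with $\mathrm P(\mathcal C_t\setminus\mathcal G)\le2\theta$ on which the following holds. For a dyadic $h=h(g)$, taking finitely many values, the set $J=\{i:M-X_i\le h\}$ and the diameter $L$ of its centers satisfy*
$$L\ge\frac h{4\theta},\qquad\rho(J)\ge\frac h{4t}\ge\frac{KL}8.\tag{1}$$

*Proof.* Let $D$ be the diameter of all centers, and let $\mathcal G=\mathcal C_t\cap\{M-\min_iX_i\ge2\theta D\}$. Considering a diametral pair gives the probability bound.

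On $\mathcal G$, let $X_{i_0}=M$, write $d_i=\|x_i-x_{i_0}\|$, and put
$$\ell=\max\{d_i:\ M-X_i\le\theta d_i\}.$$
The interval of $i_0$ meets that of some other $i$, and then $M-X_i\le td_i$. Hence $\ell>0$. Take the dyadic $h\in[2\theta\ell,4\theta\ell)$. The index attaining $\ell$ is in $J$, and every $i\in J$ has $d_i\le h/\theta$. Thus $h/(4\theta)\le L\le2h/\theta$.

The window $[M-h/2,M]$ lies in $[\min_i X_i,M]$, so it is covered by the intervals. If the interval of $i\ne i_0$ meets the window, then $M-X_i\le h/2+td_i$. Here $td_i\le h/2$ if $d_i\le\ell$, and $td_i\le(M-X_i)/2$ otherwise. In both cases $i\in J$. Therefore $2t\rho(J)\ge h/2$, which gives (1). ∎

#### 2) The shape of the cap

Let $P=\operatorname{conv}\{x_i:i\in J\}$. Call $i\in J$ *small* if $\rho_i\le h$. Call it *fat* if it is not small and $P$ contains a 3-dimensional ball of radius $2^{-14}\rho_i$ centered within $\rho_i$ of $x_i$. For a segment $I$, let $I^+$ be $I$ extended at each end by one eighth of its length.

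**Lemma 2.** *Let $K$ be large enough, and suppose the small and fat indices have total mass less than $\rho(J)/2$. Then there are an integer $j\ge1$, a dyadic $w\ge h/24$, a set $S\subset J$, a 2-plane $\Pi$, a segment $I\subset\Pi$ with $I^+\subset P$, and points $z_i\in I$ for $i\in S$, such that:*

*(a) $\rho(S)\ge\rho(J)/(32j^2)$, and $\rho_i\le24\cdot2^{-j/12}w$ for $i\in S$;*

*(b) $\|z_i-x_i\|\le72w$, and $P$ contains the disc in $\Pi$ of radius $w$ about $z_i$.*

*Proof.* Let $N$ be the set of indices in $J$ that are neither small nor fat.

*Doubling.* We claim that for $i\in N$ and $R>0$, the ball $B(x_i,R)$ contains at most $81$ centers from $J$ at mutual distances at least $R/2$. This is clear if $R<\rho_i$. Otherwise, starting from $x_i$, choose three further centers from $J$ in this ball, each farthest from the affine hull of the preceding ones. The three distances are nonincreasing.

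If the last distance is at least $R/8$, the resulting tetrahedron has volume at least $(R/8)^3/6$ and surface area at most $4\pi R^2$. Its inradius is then at least $2^{-14}R$. Shrinking it about $x_i$ by the factor $\rho_i/R$ shows that $i$ is fat, a contradiction. So all these centers lie within $R/8$ of a 2-plane through $x_i$. Their projections to the plane are $R/4$-separated, and comparing areas proves the claim.

Iterating the claim, and using $81<2^7$, gives the following for $0<\delta\le R$:
$$\text{a }\delta\text{-separated set of centers from }N\text{ of diameter at most }R\text{ has at most }C(R/\delta)^7\text{ points.}\tag{2}$$

*Choosing $S$.* Let $x_a,x_b$ be a diametral pair of $J$, and let $\Lambda$ be the line through them. Since $\rho_a+\rho_b\le L$, (1) gives $\rho(N\setminus\{a,b\})\ge\rho(J)/4$ for $K\ge32$. Group these indices by the nearer of $x_a,x_b$, and by the $j\ge1$ for which the distance to it lies in $(2^{-j}L,2^{1-j}L]$. As $2\sum_j1/(16j^2)<1/4$, some group $G$ has
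$$\rho(G)\ge\rho(J)/(16j^2).$$
Say its endpoint is $x_a$, and put $\lambda=2^{1-j}L$. Let $W\le\lambda$ be the largest distance from a center of $G$ to $\Lambda$, attained at $x_e$.

The balls of $G$ with $\rho_i\ge2W$ cut non-overlapping chords of length at least $\rho_i$ from $\Lambda\cap B(x_a,2\lambda)$. Their mass is thus at most $4\lambda$. For large $K$ this is less than $\rho(G)$, so $W>0$.

Cut $G$ perpendicularly to $\Lambda$ into at most $2\lambda/W$ pieces of diameter at most $3W$. By (2), for each integer $s\ge0$, the balls with $2^{-s}W\le\rho_i<2^{1-s}W$ have mass at most $C\lambda2^{6s}$. Hence those with $\rho_i\ge2^{-j/12}W$ have mass at most $CL2^{-j/2}$, with $C$ independent of $K$. By (1), we can fix $K$ so that this is at most $\rho(J)/(32j^2)$ for every $j$.

Let $S=\{i\in G:\rho_i<2^{-j/12}W\}$, and take the dyadic $w\in(W/24,W/12]$. Then (a) holds. Also $h<\rho_i<24w$ for $i\in S$, so $w\ge h/24$.

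*Placing the discs.* Let $\Pi$ be the plane of $x_a,x_b,x_e$. Use coordinates in which these points are $(0,0)$, $(L,0)$ and $(s_e,W)$. The foot of $x_i$ on $\Lambda$, for $i\in G$, has coordinate $s_i\in[0,\min(\lambda,L/2)]$. The triangle $x_ax_bx_e\subset P$ contains the rectangle $[\lambda/4,3L/4]\times[0,W/4]$. Put
$$I=[\lambda/3,\min(\lambda,L/2)]\times\{W/8\},\qquad z_i=(\max(s_i,\lambda/3),\,W/8).$$
The rectangle contains $I^+$ and the discs of radius $W/12$ about the $z_i$. If $s_i<\lambda/3$, then $W^2\ge\lambda^2/4-\lambda^2/9$, so $W>\lambda/3$. In all cases, therefore, $\|z_i-x_i\|\le3W\le72w$. ∎

#### 3) Two estimates for convex functions

Let $q\in\{2,3\}$. Let $F$ be a maximum of finitely many affine functions on $\mathbb R^q$, with Legendre transform $F^*(y)=\sup_u(\langle u,y\rangle-F(u))$. Define
$$\Delta(u,y)=F(u)+F^*(y)-\langle u,y\rangle\ge0,$$
$$Y_h(u)=\{y:\Delta(u,y)\le2h\},\qquad U_h(y)=\{u:\Delta(u,y)\le3h\}.$$
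Both sets are convex, and $Y_h(u)$ is compact. Expanding the definition and using $\Delta\ge0$ gives
$$\langle u'-u,\,y'-y\rangle\le\Delta(u',y)+\Delta(u,y').\tag{3}$$
Fix $\vartheta>0$, and call $u$ *$h$-flat* if $\operatorname{diam}Y_h(u)\ge h/\vartheta$.

**Lemma 3.** *(a) The $h$-flat points of $U_h(y)$ in the unit ball have volume at most $C\vartheta$.*

*(b) If $B(y,r)\subset Y_h(u_0)$ for some $u_0$, the $h$-flat points of $U_h(y)$ have volume at most $C\vartheta(h/r)^{q-1}$.*

*Proof.* If $u$ is $h$-flat, choose $y'\in Y_h(u)$ with $\|y'-y\|\ge h/(2\vartheta)$. By (3), $\langle u'-u,y'-y\rangle\le5h$ for all $u'\in U_h(y)$. So $u$ is within $10\vartheta$ of the complement of $U_h(y)$.

In a convex subset of a ball of radius $R$, the points within $10\vartheta$ of the boundary have volume at most $10\vartheta$ times the surface area, hence at most $C\vartheta R^{q-1}$. This proves (a). In case (b), (3) gives $U_h(y)\subset B(u_0,5h/r)$, and the same bound applies. ∎

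The next lemma allows us to sum over scales without losing a logarithm. It uses the classical square-root rate of polygonal approximation, as in Dudley [6].

**Lemma 4.** *Let $q=2$ and $h'\le h$. Let $I$ be a segment with $I^+\subset Y_h(u)$, and let $T\subset I$ be finite. The set of $h'$-flat points $u'$ such that $B(y,r)\subset Y_{h'}(u')$ for some $y\in T$ has area at most $C\vartheta\sqrt{hh'}/r$.*

*Proof.* Discard the points of $T$ for which no such $u'$ exists. Identify $I$ with $[0,1]$. The convex function $\psi=\Delta(u,\cdot)$ takes values in $[0,2h]$ on $I^+$, so its slopes on $I$ lie in $[-16h,16h]$.

Let $n=\lceil\sqrt{8h/h'}\rceil$. Cut $I$ into $O(n)$ pieces of length at most $1/n$, inside each of which the slope varies by at most $32h/n$. On every subinterval of a piece, $\psi$ is within $8h/n^2\le h'$ of its chord. The same holds for $\Delta(u',\cdot)$, which differs from $\psi$ by an affine function.

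Let $y_-,y_+$ be the extreme points of $T$ in a piece. If $\Delta(u',y)\le2h'$ for some $y$ between them, then $u'\in U_{h'}(y_-)\cup U_{h'}(y_+)$. By Lemma 3(b), each piece contributes area at most $C\vartheta h'/r$. ∎

#### 4) Reduction to two or three dimensions

Let $g_0,\dots,g_q$ be independent copies of $g$. For $u\in\mathbb R^q$ put
$$g(u)=\frac{g_0+\sum_{s=1}^qu_sg_s}{\sqrt{1+\|u\|^2}},\qquad\Gamma x=(\langle g_s,x\rangle)_{s=1}^q,\qquad F(u)=\max_i\big(\langle g_0,x_i\rangle+\langle u,\Gamma x_i\rangle\big).$$
Each $g(u)$ is standard Gaussian. We make all choices in Lemma 2 by a fixed rule depending only on $(h,J)$.

**Lemma 5.** *Fix $\|u\|\le1$ and condition on a value $g(u)\in\mathcal G$, with its associated $h$ and $P$. Then:*

*(a) $\Gamma P\subset Y_h(u)$;*

*(b) for any given subspace $V$ of dimension at most $q$, with probability at least $1-C\eta$ we have $\|\Gamma x\|\ge\eta\|x\|$ for all $x\in V$;*

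*(c) $\mathrm E\|\Gamma(x-x')\|\le h+2\|x-x'\|$ for $x,x'\in P$.*

*Proof.* For $x\in P$ we have $F^*(\Gamma x)\le-\langle g_0,x\rangle$. Hence $\Delta(u,\Gamma x)\le\sqrt{1+\|u\|^2}\,h\le2h$, which is (a).

Put $v=u/\sqrt{1+\|u\|^2}$, so that $\|v\|^2\le1/2$. Conditionally,
$$\Gamma x=\langle g(u),x\rangle v+(I_q-vv^T)^{1/2}\,\Gamma'x,$$
where $\Gamma'$ is a standard Gaussian matrix. This gives (c).

In an orthonormal basis of $V$, the map $(I_q-vv^T)^{-1/2}\Gamma$ is a fixed matrix plus a standard Gaussian one. Each column is within $\epsilon$ of the span of the others with probability at most $\epsilon$. The least singular value is at least $q^{-1/2}$ times the least of these distances. This gives (b). ∎

#### 5) Completing the proof

Fix a small absolute constant $\eta$, and put $\vartheta=4\theta/\eta$. Apply Lemma 5(a,b) to a diametral pair of $J$ and use (1). Given $g(u)\in\mathcal G$, the point $u$ is then $h$-flat with probability at least $1-C\eta$.

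We use the following consequence of Fubini's theorem. Suppose a random subset $U$ of the unit ball satisfies $\mathrm P(u\in U\mid g(u)\in\mathcal E)\ge1/2$ for each $u$ in that ball. Then
$$\mathrm P(\mathcal E)\le C\,\mathrm E\operatorname{vol}(U).\tag{4}$$

*Small and fat indices.* Take $q=3$. Let $\mathcal E_{i,h}\subset\mathcal G$ be the event that the scale is $h$ and that $i\in J$ is small or fat. If $\rho_i\le h$, then (4) and Lemma 3(a), with $y=\Gamma x_i$, give $\mathrm P(\mathcal E_{i,h})\le C\theta$.

If $\rho_i>h$, put $r=2^{-15}\eta\rho_i$. By Lemma 5 and Markov's inequality, with conditional probability at least $1/2$, the point $u$ is $h$-flat and $Y_h(u)$ contains a ball of radius $2r$ centered within $\rho_i/\eta$ of $\Gamma x_i$. Fix an $r$-net of $B(\Gamma x_i,\rho_i/\eta)$ with $O(1)$ points, not depending on $u$. Then $B(y,r)\subset Y_h(u)$ for some net point $y$, and Lemma 3(b) applies. Combining the two cases,
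$$\mathrm P(\mathcal E_{i,h})\le C\theta\min\{1,(h/\rho_i)^2\}.$$
If the small and fat indices have mass at least $\rho(J)/2$, that mass is at least $h/(8t)$. By Markov's inequality, this has probability at most
$$\sum_i\sum_{h\text{ dyadic}}\frac{8t\rho_i}h\,\mathrm P(\mathcal E_{i,h})\le Ckt\theta.\tag{5}$$

*The remaining case.* Take $q=2$. Let $\mathcal F_{j,w}\subset\mathcal G$ be the event that Lemma 2 applies and returns $j$ and $w$. Put $r=\eta w/3$. Let $U$ be the set of $u$ in the unit disc such that $g(u)\in\mathcal F_{j,w}$ and, for the objects associated with $g(u)$:

- $u$ is $h$-flat;
- $\Gamma$ has least singular value at least $\eta$ on the directions of $\Pi$, so that $B(\Gamma z_i,3r)\subset Y_h(u)$ for all $i\in S$;
- the set $S'=\{i\in S:\|\Gamma z_i-\Gamma x_i\|\le w/\eta\}$ has mass at least $\rho(S)/2\ge h/(256tj^2)$.

Since $h\le24w$, Lemma 5 and Markov's inequality show that each condition fails with conditional probability at most $C\eta$. So (4) applies, and it remains to bound the area of $U$.

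For each $i$ with $\rho_i\le24\cdot2^{-j/12}w$, fix an $r$-net of $B(\Gamma x_i,w/\eta)$ with $O(1)$ points. Call a pair $(i,y)$, with $y$ in this net, a *site* of weight $\rho_i$. The total weight of the sites is at most $Cm_{j,w}$, where
$$m_{j,w}=\sum_{i:\ \rho_i\le24\cdot2^{-j/12}w}\rho_i.$$
For each $u\in U$ and $i\in S'(u)$, let $u$ *use* a site $(i,y)$ with $\|y-\Gamma z_i(u)\|\le r$.

Now make a greedy selection, as in Vitali's covering lemma. Choose a remaining $u\in U$ of largest scale $h(u)$, delete all remaining points that share a site with it, and repeat. The process ends because there are finitely many sites. The selected points use disjoint sets of sites, so
$$\sum_{u\text{ selected}}h(u)\le Ctj^2m_{j,w}.$$

Suppose $u'$ is deleted by $u$ through a site $(i,y)$. Then $h(u')\le h(u)$ and
$$B(\Gamma z_i(u),r)\subset B(\Gamma z_i(u'),3r)\subset Y_{h(u')}(u').$$
Apply Lemma 4 to the segment $\Gamma I(u)$ and the points $\Gamma z_i(u)$, and sum over dyadic $h'\le h(u)$. The points deleted by $u$ have area at most $C\theta h(u)/w$. Therefore
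$$\mathrm P(\mathcal F_{j,w})\le Ct\theta j^2m_{j,w}/w.$$
Summing over dyadic $w$ gives $\sum_wm_{j,w}/w\le48\cdot2^{-j/12}k$. Hence
$$\sum_{j,w}\mathrm P(\mathcal F_{j,w})\le Ckt\theta\sum_{j\ge1}j^22^{-j/12}\le Ckt\theta.\tag{6}$$
Lemma 1, (5) and (6) give $\mathrm P(\mathcal C_t)\le2\theta+Ckt\theta$. Since $\theta=Kt$, Theorem 1 follows. ∎

### B. Proof of Theorem 2

The construction is a chain of balls along a parabola, with lattice blocks at geometrically increasing depths beneath it. We need a standard Fejér-kernel estimate.

**Lemma 6.** *Let $\xi\in(\mathbb R/\mathbb Z)^2$ have density at most $H$. The probability that $\{m\cdot\xi:m\in\mathbb Z^2,\ \|m\|_\infty<N\}$ misses some closed arc of length $\epsilon$ is at most $2H/(\epsilon N^2)$.*

*Proof.* Assume $\epsilon<1$. Let $f$ be the triangle function supported on $[-\epsilon/2,\epsilon/2]$ with integral $1$. Its Fourier coefficients are nonnegative and sum to $2/\epsilon$. If an arc is missed, a translate of $f$ vanishes at $(n-n')\cdot\xi$ for all $n,n'\in\{1,\dots,N\}^2$. Averaging over $n,n'$ gives
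$$1\le\sum_{l\ne0}\hat f(l)\,\Big|N^{-2}\sum_ne^{2\pi\mathrm i\,l\,n\cdot\xi}\Big|^2.$$
The right side has expectation at most $2H/(\epsilon N^2)$. ∎

**Lemma 7.** *Let $B\ge8$, $0<t\le1$ and $t\le\omega\le B^2$. There is a packing of at most $C_B\,\omega/t^2$ balls in $\mathbb R^3$ with $\mathrm P(\mathcal C_t)\ge(1-28/B^2)\,\mathrm P(\mathcal E)$, where $C_B$ depends only on $B$ and*
$$\mathcal E=\{B^{-1}\le|g_2|,|g_3|\le B,\ \ |g_1|\le\omega|g_2|\}.$$
*Here $g_1,g_2,g_3$ are the coordinates of $g$.*

*Proof. Construction.* Put $Z=B^2$ and $\tau=t/B$. Choose $a_0\in(\tau/200,\tau/100]$ and an integer $n_*$ with $2^{n_*}a_0=\omega$. For $0\le n\le n_*$ put
$$a_n=2^na_0,\qquad h_n=a_n^2,\qquad N_n=\lceil Z^22^{3n/5}\rceil,\qquad s_n=\frac{h_n}{10ZN_n}.$$
Let $\alpha_n,\beta_n$ be independent and uniform on $[1,2]$.

The *chain* consists of the balls of radius $s_0/2$ centered at $(x,-x^2/2,0)$, for $x\in s_0\mathbb Z$ with $|x|\le2\omega$. *Level $n$* has one block for each $x_0\in4a_n\mathbb Z$ with $|x_0|\le6\omega$. The block consists of the balls of radius $s_n/2$ centered at
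$$(x_0+x,\ -x_0^2/2-x_0x-y,\ z),$$
where
$$x\in s_n\mathbb Z\cap[-a_n,a_n],\quad y\in\alpha_ns_n\mathbb Z\cap[3h_n,400h_n],\quad z\in\beta_ns_n\mathbb Z\cap[h_n/Z,2h_n/Z].$$
Finally, add the reflection of all these balls through the point $o=(0,-300\omega^2,-h_0/Z)$.

Two centers of level $n$ differ by at least $s_n$ in some coordinate, and chain centers are at least $s_0$ apart. The chain, the different levels and the reflected copy occupy disjoint ranges of the third coordinate. So the balls form a packing.

Level $n$ has at most $4\omega/a_n$ blocks, each with at most $C(h_n/s_n)^3/a_n$ balls. It therefore has at most $C_B2^{-n/5}\omega/t^2$ balls. The chain has at most $C_B\,\omega/t^2$. Summing gives the required count.

*Depths.* Fix $g\in\mathcal E$, and put $\nu=g_1/g_2$ and $\kappa=g_3/g_2$. Then $|\nu|\le\omega$ and $1/Z\le|\kappa|\le Z$. Define the *depth* of a point $v$ to be $\nu^2/2-\langle g,v\rangle/g_2$. In this coordinate, a ball of radius $\rho$ gives an interval of half-length at least $\tau\rho$. A chain center has depth $(x-\nu)^2/2$. A block center has depth
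$$\tfrac12(x_0-\nu)^2+(x_0-\nu)x+y-\kappa z=\tfrac12(x_0+x-\nu)^2-\tfrac12x^2+y-\kappa z.$$
All these depths lie in $[0,434\omega^2]$.

Consecutive chain centers with $0\le x-\nu\le\tau$ differ in depth by at most $\tau s_0$. Their intervals therefore cover $[0,\tau^2/8]$, which contains $[0,20h_0]$.

*One level.* Fix $n$ and drop the subscript. Choose the block with $b=x_0-\nu\in[a,5a)$. Modulo $1$, the vector $\xi=(\alpha/b,-\kappa\beta/b)$ has density at most $(1+b)(1+Zb)\le36Z^3$. By Lemma 6, the numbers $m\cdot\xi$ with $\|m\|_\infty<N$ meet every arc of length $\tau/b$, except with probability at most
$$\frac{72Z^3b}{\tau N^2}\le\frac{3.6\cdot2^{-n/5}}Z.$$

Suppose they do, and let $\delta\in[20h,390h]$. Choose $z_1\in\beta s\mathbb Z$ within $s$ of $1.5h/Z$. Then choose $y_1\in\alpha s\mathbb Z$ within $s$ of $\delta-b^2/2+\kappa z_1$. For $\|m\|_\infty<N$, the values $y=y_1+m_1\alpha s$ and $z=z_1+m_2\beta s$ lie in the permitted ranges. With $x=m_0s$, the depth equals
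$$\delta+bs\,m_0+(R+bs\,m\cdot\xi),$$
where $|R|\le s$ and $R$ does not depend on $m_0$ or $m$. The bracket has absolute value at most $5ZNs=h/2$.

By the arc property, some $m$ and some integer $m_0$ bring the depth within $\tau s/2$ of $\delta$. For these, $|bx|\le h/2+\tau s/2\le h$, so $|x|\le a$ and the center belongs to the block. Hence level $n$ covers $[20h_n,390h_n]$.

*Conclusion.* The failure probabilities sum to less than $28/Z$. If no level fails, the original balls cover the depths $[0,390\omega^2]$. The depth $\delta_o$ of $o$ lies in $[299\omega^2,302\omega^2]$. With the reflected copy, the intervals cover $[0,2\delta_o]$, which contains the depth of every center. So $\mathcal C_t$ holds. Averaging over $g\in\mathcal E$ and fixing the best values of $\alpha_n,\beta_n$ proves the lemma. ∎

*Proof of Theorem 2.* We first treat packings, with $t\le1$. Take $B=8$ and $\omega=\min\{1,kt^2/C_8\}$. If $\omega\ge t$, Lemma 7 gives at most $k$ balls with $\mathrm P(\mathcal C_t)\ge\omega/C$. Otherwise $kt^2\le C_8t$, and two unit balls whose centers are at distance $4$ give $\mathrm P(\mathcal C_t)\ge t/C$. In both cases
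$$\mathrm P(\mathcal C_t)\ge\min\{1,t+kt^2\}/C.$$
Taking instead $\omega=B^2$ with $B$ large gives $\mathrm P(\mathcal C_t)\ge1-\varepsilon/2$ once $kt^2\ge C_BB^2$. To obtain exactly $k$ balls, add tiny balls at uncovered points of the convex hull of the centers. This preserves $\mathcal C_t$.

Now place the centers in the first three coordinates of $\mathbb R^p$, use them as means, and set $\sigma_i=\rho_i/(c\sqrt p)$. The event $\sum_{l\ge4}A_l^2\ge\eta^2p$ is independent of the projected means. Its probability tends to $1$ as $\eta\to0$, uniformly in $p\ge4$. On this event, $\mathcal C_{\eta\gamma/c}$ rules out a $\gamma$-split. Both assertions follow by taking $t=\eta\gamma/c$, with $\eta$ an absolute constant for the first and $\eta=\eta(\varepsilon)$ for the second. ∎

### C. Proof of Theorem 3

Put $r=k^{-1/2}$. We first find $k$ points in $\mathbb R^3$, at mutual distances at least $r$, whose projections on every unit vector have all spacings at most $C(\ln k)/k$. For bounded $k$, equally spaced collinear points suffice. So let $k$ be large.

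Take a uniform Poisson process on the unit sphere with $k/2$ expected points. Following Matérn [10], keep the points that have no other point within distance $r$. Cut the sphere into cells by a cubic grid of mesh $r/2$, and color the cells with $216$ colors by their indices modulo $6$. Cells of one color have disjoint $r$-neighborhoods.

Let $T$ be a set of normalized area $|T|=\epsilon$, and let $V$ be a cell. With probability at least $e^{-1/2}(k/2)|T\cap V|$, the $r$-neighborhood of $V$ contains exactly one Poisson point and that point lies in $T\cap V$. Such a point is kept. These events are independent within a color class, so $T$ contains no kept point with probability at most $e^{-k\epsilon/C}$.

By Archimedes' theorem, each band $\{x:s\le\langle v,x\rangle\le s+2\epsilon\}$ with $\|v\|=1$ and $-1\le s\le1-2\epsilon$ has normalized area $\epsilon$. Let $v$ range over an $\epsilon$-net of the sphere and $s$ over $\epsilon\mathbb Z$, which gives $O(\epsilon^{-3})$ bands. Take $\epsilon=C(\ln k)/k$ with $C$ large. With positive probability, all these bands contain kept points and there are at most $k$ points in total.

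Then, for every unit vector, each subinterval of $[-1,1]$ of length $5\epsilon$ contains a projected point. Complete the set to exactly $k$ points using $r\mathbb Z^3\cap B(0,1/2)$. All spacings remain at most $5\epsilon$.

Use these points as means, with $\sigma=r/(2c\sqrt p)$. A $\gamma$-split requires $5\epsilon\|(A_1,A_2,A_3)\|>2\gamma\sigma\|\mathbf A\|$, that is,
$$\frac{\|(A_1,A_2,A_3)\|}{\|\mathbf A\|}>\frac x{\sqrt p},\qquad x=\frac{\gamma r}{5c\,\epsilon}=\frac{\gamma\sqrt k}{Cc\ln k}.$$
The spherical cap bound $\mathrm P(A_1>s\|\mathbf A\|)\le e^{-ps^2/2}$ shows that this has probability at most $6e^{-x^2/6}$. The expected number of projections is the reciprocal of the splitting probability. ∎
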